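# The Critical Moment in Moreau–Rockafellar Type Theorems for Integral Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F(x)=\int_T f_t(x)\,d\mu(t)$, where $\mu$ is a finite measure and the $f_t$ are continuous functions on a separable Banach space. Chen and Lai obtained the inclusion

$$(*)\qquad \partial^\uparrow F(z)\subseteq\int_T\partial^\uparrow f_t(z)\,d\mu(t)$$

from a pointwise integrable bound on difference quotients. We study how far this can be relaxed to a bound on $p$-th moments, $1<p<\infty$. The answer depends on the Hausdorff dimension of the compact set in the compactly epi-Lipschitzian condition of Borwein and Strojwas. If $f$ is Lipschitz in $p$-th mean and almost every $f_t$ satisfies that condition at $z$ with a set of $p$-dimensional measure zero, then $(*)$ holds with a weak\* closure on the right. The closure is superfluous in finite dimensions. For every real $p>1$ and every space of dimension greater than $p+1$, we construct a counterexample whose compact set has dimension exactly $p$. Without the compactness condition, no moment bound suffices in any infinite-dimensional separable space.

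2020 MSC: 49J52, 28B20, 28A78, 90C15

Key words: generalized gradient, integral functional, pseudo Lipschitzian, compactly epi-Lipschitzian, Hausdorff dimension.

## 1. Introduction

Let $X$ be a real separable Banach space, $z\in X$, and $(T,\Sigma,\mu)$ a finite measure space. By an *integrand* we mean a family $(f_t)_{t\in T}$ of continuous real functions on a common neighborhood of $z$ such that $t\mapsto f_t(x)$ is integrable for each $x$. We put $F(x)=\int_Tf_t(x)\,d\mu(t)$ and study the inclusion

$$\partial^\uparrow F(z)\subseteq\int_T\partial^\uparrow f_t(z)\,d\mu(t),\tag{1.1}$$

where $\partial^\uparrow$ is Rockafellar's generalized gradient.

Ioffe and Levin [11] treated convex integrands in 1972. Rockafellar [15] treated finite sums of directionally Lipschitzian functions in 1979, and Clarke [4] treated integrands with an integrable Lipschitz constant in 1981. In 1996, Chen and Lai [3, Theorem 3.1] passed to *locally pseudo Lipschitzian* integrands. Their main hypothesis amounts to

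$$\frac{f_t(x+\lambda w)-f_t(x)}{\lambda}\le K(t),\qquad K\in L^1(\mu),\tag{1.2}$$

for $x$ near $z$, small $\lambda>0$, and $w$ near each direction interior to the domain of $f_t^\uparrow(z;\cdot)$.

Later pointwise formulas retain a bound of this kind. Mordukhovich and Sagara [14] assume an integrable Lipschitz constant. Correa, Hantoute and Pérez-Aros [5, §4] bound the nearby Fréchet subgradients by an integrable function, modulo a cone with a compact sole. For the different problem of functionals on Lebesgue spaces, see Giner and Penot [9] and Evgeniev [8].

In [3], condition (1.2) has two uses. It justifies Fatou's lemma, and it makes $f_t$ directionally Lipschitzian, so that the infimum in the definition of $f_t^\uparrow$ can be ignored. For the first use, a moment bound would do, such as

$$\Big(\int_T|f_t(x)-f_t(y)|^p\,d\mu(t)\Big)^{1/p}\le M\|x-y\|\qquad(x,y\text{ near }z)\tag{1.3}$$

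with $p>1$. We then say that $f$ is *Lipschitz in $p$-th mean*. Our question is how much of the second property is still needed.

The compactly epi-Lipschitzian condition of Borwein and Strojwas [2] provides a scale for the answer. It replaces the single direction of a directionally Lipschitzian function by a compact set, which we call a *correcting set* (Definition 2.1). For integrands satisfying (1.3) with $1<p<\infty$, we prove the following.

1. If almost every $f_t$ has a correcting set at $z$ of $p$-dimensional Hausdorff measure zero, then (1.1) holds with a weak\* closure on the right. The closure can be removed if $\dim X<\infty$, or if the domains of the $f_t^\uparrow(z;\cdot)$ have interior points (Theorem 3.1).
2. If $\dim X>p+1$, the inclusion can fail, even with the closure, although one set of Hausdorff dimension $p$ is correcting for all the $f_t$ (Theorem 4.1).
3. If $\dim X=\infty$ and no correcting set is required, then (1.1) can fail under any prescribed Orlicz moment bound, even for regular integrands (Theorem 5.1).

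The second statement is our main result. It shows that the first is sharp for every real $p>1$. We know of no earlier result relating the validity of (1.1) to the dimension of the Borwein–Strojwas set.

Section 2 contains the facts about a single function. Section 3 proves the first statement, in a one-sided form modelled on (1.2). The two constructions occupy Sections 4 and 5.

## 2. Generalized Gradients and Correcting Sets

We write $B(x,r)$ for an open ball, $\mathcal H^p$ for Hausdorff measure, and $N(C,r)$ for the least number of balls of radius $r$, centered in $C$, that cover $C$. The letter $c$ denotes constants which may change from line to line.

Let $h$ be continuous near $z$. Put $\Delta_\lambda h(x;w)=(h(x+\lambda w)-h(x))/\lambda$ and

$$h^\uparrow(z;v)=\sup_{\varepsilon>0}\ \limsup_{x\to z,\ \lambda\downarrow0}\ \inf_{\|w-v\|<\varepsilon}\Delta_\lambda h(x;w),$$

$$\partial^\uparrow h(z)=\{\xi\in X^*\mid\langle\xi,v\rangle\le h^\uparrow(z;v)\text{ for all }v\in X\}.$$

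The set $\operatorname{Dom}h^\uparrow(z;\cdot)=\{v\mid h^\uparrow(z;v)<\infty\}$ is a convex cone containing $0$. If $\partial^\uparrow h(z)$ is nonempty, its support function is $h^\uparrow(z;\cdot)$; see [16]. The function $h$ is *regular* at $z$ if $h^\uparrow(z;v)=\liminf_{w\to v,\lambda\downarrow0}\Delta_\lambda h(z;w)$ for all $v$.

A functional $a$ is a *Fréchet subgradient* of $h$ at $x$ if $h(x+y)\ge h(x)+\langle a,y\rangle+o(\|y\|)$. In $\mathbb R^n$ one has [13, Theorem 3.57]

$$\partial^\uparrow h(z)=\overline{\operatorname{co}}\,\big(\partial_Lh(z)+\partial^\infty h(z)\big).\tag{2.1}$$

Here $\partial_Lh(z)$ consists of the limits of Fréchet subgradients $a_i$ at points $x_i\to z$, and $\partial^\infty h(z)$ consists of the limits of $\lambda_ia_i$ for such subgradients and $\lambda_i\downarrow0$.

**Definition 2.1.** A nonempty compact set $C\subseteq X$ is a ***correcting set*** for $h$ at $z$ if there are $L\ge0$ and $\delta>0$ such that

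$$\min_{e\in C}\Delta_\lambda h(x;w+e)\le L\qquad(\|x-z\|<\delta,\ 0<\lambda<\delta,\ \|w\|\le1).\tag{2.2}$$

**Remark 2.1.** The existence of a correcting set is the condition of [2] for the epigraph of $h$. After rescaling, $h$ is directionally Lipschitzian at $z$ exactly when a single point is a correcting set. In finite dimensions the closed unit ball is always one. A correcting set at $z$ is also correcting at all nearby points.

Fix finite-dimensional subspaces $Y_1\subseteq Y_2\subseteq\cdots$ whose union $Y$ is dense in $X$. The first proposition uses an iteration of Lyusternik–Graves type to replace a correcting set by a self-similar one.

**Proposition 2.1.** *If $h$ has a correcting set $C$ at $z$ with $\mathcal H^p(C)=0$, then it has a correcting set $C'$ at $z$ which lies in some $Y_m$ and satisfies, for some $s<p$,*

$$N(C',r)\le cr^{-s}\qquad(0<r\le1).\tag{2.3}$$

**Proof.** Cover $C$ by finitely many balls $B(b_i,r_i)$ with $b_i\in Y$, $0<r_i\le1/2$ and $\sum r_i^p<1$. Choose $0<s<p$ with $\sum r_i^s\le1$. Let $C'$ be the compact set of all sums

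$$b_{i_1}+r_{i_1}b_{i_2}+r_{i_1}r_{i_2}b_{i_3}+\cdots.$$

It lies in some $Y_m$. For $r<1$, stop each index sequence when the product $r_I=r_{i_1}\cdots r_{i_j}$ first becomes at most $r$. The stopped words satisfy $\sum r_I^s\le1$ and $r_I>r\min r_i$. Thus there are at most $cr^{-s}$ of them. Each determines a piece of $C'$ of diameter at most $r\operatorname{diam}C'$, which proves (2.3).

Start from $x_0=x$, $\lambda_0=\lambda$ and $w_0=w$, where $\|w\|\le1$. By (2.2), choose $e_j\in C$ so that

$$x_j=x_{j-1}+\lambda_{j-1}(w_{j-1}+e_j)\quad\text{satisfies}\quad h(x_j)\le h(x_{j-1})+L\lambda_{j-1}.$$

Choose $i_j$ with $e_j\in B(b_{i_j},r_{i_j})$, and put $\lambda_j=r_{i_j}\lambda_{j-1}$ and $w_j=(b_{i_j}-e_j)/r_{i_j}$. Since $\sum_{j\ge0}\lambda_j\le2\lambda$, every step is allowed when $\|x-z\|$ and $\lambda$ are small. Moreover,

$$x_j+\lambda_jw_j=x_{j-1}+\lambda_{j-1}w_{j-1}+\lambda_{j-1}b_{i_j}.$$

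Hence $x_j\to x+\lambda(w+e)$ for some $e\in C'$. Continuity gives $\Delta_\lambda h(x;w+e)\le2L$. Q.E.D.

Let $a_k\in Y_k^*$. We call $\xi\in X^*$ a *limit point* of $(a_k)$ if some norm-bounded subsequence converges to $\xi$ pointwise on $Y$. Every bounded subsequence has a limit point. We say that $(a_k)$ ***approaches*** a set $\Gamma\subseteq X^*$ if all its limit points lie in $\Gamma$ and, for some $m$,

$$\|a_k\|\le m\big(1+\|a_k|_{Y_m}\|\big)\qquad(k\ge m).\tag{2.4}$$

The use of finite-dimensional sections below follows Ioffe [10], and estimates like (2.4) go back to Loewen [12].

**Proposition 2.2.** *Let $h$ have a correcting set $C\subseteq Y_m$ at $z$. Let $x_k\to z$, and let $a_k$ be a Fréchet subgradient at $0$ of $h(x_k+\cdot)|_{Y_k}$. Then $(a_k)$ approaches $\partial^\uparrow h(z)$.*

**Proof.** Put $R=\max_{e\in C}\|e\|$. For large $k$, apply (2.2) at $x_k$ with $w\in Y_k$ and let $\lambda\downarrow0$. This gives $\|a_k\|\le L+R\|a_k|_{Y_m}\|$, hence (2.4) after increasing $m$.

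Let $\xi$ be a limit point along a subsequence with $\|a_k\|\le A$. Fix $v\in X$, a real number $\alpha>h^\uparrow(z;v)$, $\varepsilon>0$, and $y\in Y\cap B(v,\varepsilon)$. For large $k$ and small $\lambda$, there is $w\in B(v,\varepsilon)$ with $\Delta_\lambda h(x_k;w)\le\alpha$. Apply (2.2) at $x_k+\lambda w$, with step $2\varepsilon\lambda$ and vector $(y-w)/(2\varepsilon)$. We obtain $e\in C$ with

$$\Delta_\lambda h(x_k;y+2\varepsilon e)\le\alpha+2\varepsilon L.$$

Since $y+2\varepsilon e\in Y_k$, letting $\lambda\downarrow0$ gives $\langle a_k,y\rangle\le\alpha+2\varepsilon(L+RA)$. Let $k\to\infty$ and then $\varepsilon\downarrow0$ to get $\langle\xi,v\rangle\le\alpha$. Q.E.D.

Now let $h$ be continuous on an open subset $\Omega$ of an $n$-dimensional normed space. Suppose that, for a basis $v_1,\dots,v_n$,

$$\partial_{v_i}h\le G\ \text{ as distributions},\qquad 0\le G\in L^p(\Omega).\tag{2.5}$$

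Nonnegative distributions are measures, so $h$ is locally of bounded variation. Call $x$ a ***good point with derivative $a$*** if, as $r\downarrow0$,

$$\Delta_rh(x;\cdot)\to\langle a,\cdot\rangle\ \text{ in }L^1_{\rm loc},\qquad \int_{B(x,r)}G^p=O(r^n).$$

Almost every point is good, with $a$ equal to the density of the absolutely continuous part of $Dh$. This follows from Lebesgue's theorem and the $L^1$ differentiability theorem for BV functions [7, §6.1].

The next proof compares $s$ with $p$ by the counting argument familiar from Kolmogorov's continuity criterion.

**Proposition 2.3.** *Assume (2.5) with $p>1$, and let $x$ be a good point with derivative $a$. If $h$ has a correcting set $C$ at $x$ satisfying (2.3) with $s<p$, then $a$ is a Fréchet subgradient of $h$ at $x$.*

**Proof.** Put $h_r(y)=\Delta_rh(x;y)$ and $G_r(y)=G(x+ry)$. Choose a smooth probability density $\chi$ supported in

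$$B(0,1)\cap\Big\{\sum\alpha_iv_i\ \Big|\ \alpha_i>0,\ \sum\alpha_i<1\Big\}.$$

For $0<\theta\le1$ put $h_r^\theta(y)=\int h_r(y+\theta w)\chi(w)\,dw$. Then

$$h_r^\theta(y)-h_r(y)\le\int_0^\theta\!\!\int G_r(y+\tau w)\chi(w)\,dw\,d\tau\le c\int_0^\theta\Big(\tau^{-n}\int_{B(y,\tau)}G_r^p\Big)^{1/p}d\tau.\tag{2.6}$$

To get the first inequality, mollify (2.5), integrate over $\tau\in[\theta',\theta]$, remove the mollification, and let $\theta'\downarrow0$ using continuity.

Fix $0<\eta\le1$ and set

$$\omega_r(y)=\max_{e\in\eta C}\big(\langle a,y+e\rangle-h_r(y+e)\big)^+.$$

Cover $\eta C$ by at most $c\tau^{-s}$ balls $B(e_j,\tau)$. For small $r$,

$$\int_{B(0,2)}\max_{e\in\eta C}\int_{B(y+e,\tau)}G_r^p\ dy\le\sum_j\int_{B(0,2)}\int_{B(y+e_j,2\tau)}G_r^p\ dy\le c\tau^{n-s}.$$

Also $h_r^\theta$ converges locally uniformly, as $r\downarrow0$, to an affine function within $\theta\|a\|$ of $\langle a,\cdot\rangle$. By (2.6) and Minkowski's inequality,

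$$\limsup_{r\downarrow0}\|\omega_r\|_{L^p(B(0,2))}\le\theta\|a\|+c\theta^{1-s/p}.$$

Since $\theta$ is arbitrary, $\omega_r\to0$ in $L^p(B(0,2))$.

Let $\|y\|,\|w\|\le1$ and $R=\max_{e\in C}\|e\|$. For small $r$, (2.2) at $x+ry$ with step $r\eta$ gives

$$\langle a,y\rangle-h_r(y)\le\omega_r(y+\eta w)+\eta\big(L+(1+R)\|a\|\big).$$

Average over $w\in B(0,1)$. The average of the first term on the right tends to zero uniformly in $y$. Since $\eta$ is arbitrary, $\sup_{\|y\|\le1}(\langle a,y\rangle-h_r(y))\to0$. Q.E.D.

## 3. Integral Functionals on a Separable Banach Space

Let $f$ be an integrand and $1<p<\infty$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$.

**Definition 3.1.** The integrand is ***pseudo Lipschitzian in $p$-th mean*** at $z$ in the direction $v$ if there are an open ball $W\ni v$, numbers $\delta>0$ and $M\ge0$, and $0\le K\in L^1(\mu)$ such that

$$\big\|(\Delta_\lambda f_\cdot(x;w)-K)^+\big\|_p\le M\qquad(w\in W,\ \|x-z\|<\delta,\ 0<\lambda<\delta).\tag{3.1}$$

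Let $D$ be the set of these directions, and let $D^\circ=\{\nu\in X^*\mid\nu\le0\text{ on }D\}$.

**Remark 3.1.** Condition (1.2) gives (3.1) with $M=0$, while (1.3) gives $D=X$. The set $D$ is open and stable under positive multiples. It is convex because

$$\Delta_\lambda h(x;w+w')=\Delta_\lambda h(x;w)+\Delta_\lambda h(x+\lambda w;w').$$

If $v\in D$, fix a small $\lambda$ and write $x=z+\lambda y$. Then

$$f_t(z+\lambda v)-\lambda\Delta_\lambda f_t(x;v-y)=f_t(x)=f_t(z-\lambda v)+\lambda\Delta_\lambda f_t(z-\lambda v;v+y).$$

Thus the functions $f_\cdot(x)$, for $x$ near $z$, are uniformly integrable. By Vitali's theorem, $x\mapsto f_\cdot(x)\in L^1(\mu)$ is continuous near $z$, and so is $F$.

**Theorem 3.1.** *Suppose that $D\ne\emptyset$ and that almost every $f_t$ has a correcting set $C_t$ at $z$ with $\mathcal H^p(C_t)=0$. Then*

$$\partial^\uparrow F(z)\subseteq\operatorname{cl}^{w^*}\Big(\int_T\partial^\uparrow f_t(z)\,d\mu(t)+D^\circ\Big).\tag{3.2}$$

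(a) *The closure can be omitted if $\dim X<\infty$, or if $\operatorname{Int}\operatorname{Dom}f_t^\uparrow(z;\cdot)\ne\emptyset$ for almost every $t$.*

(b) *The cone $D^\circ$ can be omitted if $\operatorname{Dom}f_t^\uparrow(z;\cdot)\subseteq\overline D$ on a set of positive measure, in particular under (1.3).*

**Remark 3.2.** The integral has the same meaning as in [3]. It consists of the functionals $x\mapsto\int\langle\zeta_t,x\rangle\,d\mu$, where $\zeta_t\in\partial^\uparrow f_t(z)$ almost everywhere and each $\langle\zeta_\cdot,x\rangle$ is integrable. No measurability or uniformity is required of $C_t$ or of its constants.

Under the hypotheses of [3, Theorem 3.1], $C_t$ can be a point, and both (a) and (b) apply. Thus we recover the inclusion of that theorem for our integrands. We do not treat its nonseparable case, or integrands that are continuous only at $z$.

Cover $D$ by countably many balls $W_j$ from Definition 3.1, with data $\delta_j,K_j,M_j$. For measurable maps $a_k:T\to Y_k^*$ we shall use the condition

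$$\big\|(\langle a_k,w\rangle-K_j)^+\big\|_p\le M_j\qquad(j\le k,\ w\in W_j\cap Y_k).\tag{3.3}$$

Put $\Gamma(t)=\partial^\uparrow f_t(z)$. Let $\mathcal Z$ be the convex set of selections $\zeta$ as in Remark 3.2 for which $\|(\langle\zeta,w\rangle-K_j)^+\|_p\le M_j$ for all $j$ and all $w\in W_j$.

**Lemma 3.1.** *Under the hypotheses of Theorem 3.1, let $\xi\in\partial^\uparrow F(z)$ and $v\in D\cap Y$. For all large $k$ there are measurable maps $a_k:T\to Y_k^*$ satisfying (3.3) and*

$$\int_T\langle a_k,v\rangle\,d\mu>\langle\xi,v\rangle-1/k,$$

*such that $(a_k(t))$ approaches $\Gamma(t)$ for almost every $t$.*

**Proof.** Take $k$ so large that $v\in W_{j_0}\cap Y_k$ for some $j_0\le k$. Let $B$ be a ball about $z$, of radius less than $1/k,\delta_1,\dots,\delta_k$, on which Remark 3.1 applies. Since $\langle\xi,v\rangle\le F^\uparrow(z;v)$, there is a segment $[y,y+\lambda_0v]\subseteq B$ with

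$$\Delta_{\lambda_0}F(y;v)>\langle\xi,v\rangle-1/k.\tag{3.4}$$

Give $\Omega=B\cap(y+Y_k)$ Lebesgue measure.

For each $j\le k$, let $w$ run through a countable dense subset of $W_j\cap Y_k$, including $v$ when $j=j_0$. The functions $(\Delta_\lambda f_t(x;w)-K_j(t))^+$ are bounded in $L^p(T\times\Omega)$. Let $G_{j,w}\ge0$ be a weak limit along a sequence $\lambda\downarrow0$. Lower semicontinuity of the norm on every $T\times A$, $A\subseteq\Omega$, gives

$$\|G_{j,w}(\cdot,x)\|_p\le M_j\qquad\text{for almost every }x.\tag{3.5}$$

Test against $1_S(t)\varphi(x)$, where $S\in\Sigma$ and $\varphi$ runs through a countable dense family of nonnegative test functions. This shows that, for almost every $t$,

$$\partial_wf_t\le K_j(t)+G_{j,w}(t,\cdot)\quad\text{as distributions on }\Omega.\tag{3.6}$$

The vectors chosen for $j_0$ include a basis of $Y_k$. So (2.5) holds for almost every $f_t|_\Omega$, with a jointly measurable $G$.

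Let $a(t,x)$ be the derivative at good points. It is jointly measurable, since $\langle a(t,x),w\rangle$ is the limit of the averages of $\Delta_{1/i}f_t(x;\cdot)$ over $B(w,1)\cap Y_k$. The set of good pairs is measurable too, since goodness can be tested along $r=1/i$.

By (3.6), $\langle a,w\rangle\le K_j+G_{j,w}$ almost everywhere, and the singular part of $\partial_vf_t$ is nonpositive. Integration in $t$ gives

$$\partial_vF\le\int_T\langle a(t,\cdot),v\rangle\,d\mu(t)\quad\text{as distributions on }\Omega.$$

Fubini's theorem applies here because $\langle a,v\rangle^+$ is integrable. By (3.4) and the continuity of $F$, the right side exceeds $\langle\xi,v\rangle-1/k$ on a set of positive measure.

Choose $x_k$ in that set so that (3.5) holds at $x_k$ and, for almost every $t$, the point $x_k$ is good and all the inequalities $\langle a,w\rangle\le K_j+G_{j,w}$ hold at $(t,x_k)$. Put $a_k=a(\cdot,x_k)$. This gives (3.3) for the chosen vectors, and Fatou's lemma gives it for the others.

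Finally, $x_k\to z$. For almost every $t$, Propositions 2.1 and 2.3 show that $a_k(t)$ is a Fréchet subgradient of $f_t(x_k+\cdot)|_{Y_k}$ at $0$ for all large $k$. Proposition 2.2 completes the proof. Q.E.D.

The next lemma is a variant of Fatou's lemma in several dimensions (cf. [1]).

**Lemma 3.2.** *Let $(a_k)$ satisfy (3.3), and let $(a_k(t))$ approach $\Gamma(t)$ almost everywhere. Suppose that $\liminf\int\langle a_k,v\rangle\,d\mu>-\infty$ for some $v\in D\cap Y$. Then there are $\zeta\in\mathcal Z$ and a subsequence along which*

$$\limsup_k\int_T\langle a_k,w\rangle\,d\mu\le\int_T\langle\zeta,w\rangle\,d\mu\qquad(w\in D\cap Y).\tag{3.7}$$

**Proof.** For $y\in Y_k$ of a fixed small norm, apply (3.3) to the identity $|\langle a_k,y\rangle|=\max_\pm\langle a_k,v\pm y\rangle-\langle a_k,v\rangle$. We obtain, for large $k$,

$$\int_T|\langle a_k,y\rangle|\,d\mu\le c\|y\|\qquad(y\in Y_k).\tag{3.8}$$

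Let $T_m$ be the set where (2.4) holds. These measurable sets increase to almost all of $T$, and (3.8) gives $\limsup_k\int_{T_m}\|a_k\|\,d\mu<\infty$. Hence

$$\lim_{R\to\infty}\limsup_k\mu\{\|a_k\|>R\}=0.\tag{3.9}$$

For $R\in\mathbb N$, let $\chi_{k,R}$ be the indicator of $\{\|a_k\|\le R\}$. Pass to a subsequence such that, for all $R$ and all $y\in Y$,

$$\chi_{k,R}\to\beta_R,\qquad\chi_{k,R}\langle a_k,y\rangle\to\langle b_R,y\rangle\qquad\text{weakly in }L^2(\mu).$$

Using a countable algebraic basis of $Y$, we choose $b_R(t)$ linear in $y$.

Fix $R$. By Mazur's theorem and a diagonal choice, common convex combinations of tails converge almost everywhere in all these limits. Thus $\|b_R(t)\|\le R\beta_R(t)$, so $b_R(t)$ extends to $X$. Where $\beta_R(t)>0$, we also have

$$\frac{\langle b_R(t),y\rangle}{\beta_R(t)}\le\limsup_{k\to\infty,\ \|a_k(t)\|\le R}\langle a_k(t),y\rangle\le\max\{\langle\xi,y\rangle\mid\xi\in\Gamma(t),\ \|\xi\|\le R\}$$

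for all $y\in Y$. By density and separation, $b_R(t)/\beta_R(t)\in\Gamma(t)$.

By (3.9), $\beta_R\uparrow1$ almost everywhere. Weak lower semicontinuity, applied on each $Y_i$, gives

$$\sum_R\int_{T_m}\|b_{R+1}-b_R\|\,d\mu\le\liminf_k\int_{T_m}\|a_k\|\,d\mu<\infty.$$

So $b_R(t)$ converges in norm, almost everywhere, to some $\zeta_t\in\Gamma(t)$. The same argument with (3.8) shows that $\langle b_R,y\rangle\to\langle\zeta,y\rangle$ in $L^1$ for $y\in Y$. Moreover $\int|\langle\zeta,x\rangle|\,d\mu\le c\|x\|$, first on $Y$ and then, by Fatou's lemma, on $X$.

The set $\{\varphi\in L^1\mid\|(\varphi-K_j)^+\|_p\le M_j\}$ is closed and convex. For $w\in W_j\cap Y$ and large $k$, it contains $\chi_{k,R}\langle a_k,w\rangle$, since $K_j\ge0$. It therefore contains $\langle\zeta,w\rangle$ for these $w$, and by continuity for all $w\in W_j$. Thus $\zeta\in\mathcal Z$.

Finally,

$$\int_T\langle a_k,w\rangle\,d\mu\le\int_T\chi_{k,R}\langle a_k,w\rangle\,d\mu+\int_{\{\|a_k\|>R\}}\langle a_k,w\rangle^+\,d\mu.$$

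For $w\in D\cap Y$ the positive parts are uniformly integrable by (3.3). Let $k\to\infty$ and then $R\to\infty$, using (3.9), to obtain (3.7). Q.E.D.

***Proof of Theorem 3.1.*** Let $\xi\in\partial^\uparrow F(z)$, and put

$$\Lambda=\Big\{\int_T\zeta\,d\mu\ \Big|\ \zeta\in\mathcal Z\Big\}+D^\circ.$$

By the two lemmas, the convex set $\Lambda$ is nonempty, and its support function $\sigma_\Lambda$ majorizes $\xi$ on $D\cap Y$. The function $\sigma_\Lambda$ is bounded above on each $W_j$, hence continuous on $D$. So $\xi\le\sigma_\Lambda$ on $D$.

For $v\in\overline D$, $v_0\in D$ and $\varepsilon>0$, we get $\langle\xi,v+\varepsilon v_0\rangle\le\sigma_\Lambda(v)+\varepsilon\sigma_\Lambda(v_0)$. Thus $\xi\le\sigma_\Lambda$ on $\overline D$. Outside $\overline D$ we have $\sigma_\Lambda=+\infty$. Therefore $\xi\in\operatorname{cl}^{w^*}\Lambda$, which proves (3.2).

(a) In either case, for almost every $t$ there is $m$ such that

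$$\|a\|\le m(1+\|a|_{Y_m}\|)\qquad(a\in\Gamma(t)).\tag{3.10}$$

This is trivial if $\dim X<\infty$. In the other case, Baire's theorem shows that the support function of $\Gamma(t)$ is bounded above on some ball $B(y,\varepsilon)$ with $y\in Y$. Hence $\varepsilon\|a\|\le c-\langle a,y\rangle$ on $\Gamma(t)$, which gives (3.10).

Suppose that $\int\zeta^k\,d\mu+\nu_k\to\xi'$ weak\*, with $\zeta^k\in\mathcal Z$ and $\nu_k\in D^\circ$. Then $\langle\xi',w\rangle\le\liminf\int\langle\zeta^k,w\rangle\,d\mu$ for $w\in D$. By (3.10) and the weak\* closedness of $\Gamma(t)$, the restrictions $\zeta_t^k|_{Y_k}$ approach $\Gamma(t)$. Lemma 3.2 gives $\zeta\in\mathcal Z$ with $\xi'-\int\zeta\,d\mu\in D^\circ$. So $\Lambda$ is weak\* sequentially closed. Since $X$ is separable, the Krein–Šmulian theorem shows that $\Lambda$ is weak\* closed.

(b) Let $S$ be the given set of positive measure, and let $\nu\in D^\circ$. For $t\in S$ we have $\nu\le0$ on $\operatorname{Dom}f_t^\uparrow(z;\cdot)$. Adding $1_S\nu/\mu(S)$ to a selection of $\Gamma$ therefore gives another selection. Q.E.D.

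In finite dimensions, a correcting set can be read off from the domain of the generalized directional derivative.

**Corollary 3.2.** *Let $X=\mathbb R^n$, and let $f$ satisfy (1.3) with $1<p<\infty$. If the span of $\operatorname{Dom}f_t^\uparrow(z;\cdot)$ has codimension less than $p$ for almost every $t$, then (1.1) holds.*

**Proof.** Fix $t$. Let $V$ be that span and $\pi$ the orthogonal projection onto $V$. The domain is a convex cone, so it contains $v+\{y\in V\mid|y|\le1\}$ for some $v$. A finite $1/4$-net of this set gives $L$ with the following property: for $x$ near $z$, small $\lambda$ and $y\in V$ with $|y|\le1$, there is $e$ with $|e|\le1/2$ and $\Delta_\lambda f_t(x;v+y+e)\le L$.

Given $|w|\le1$, apply this successively with steps $2^{-j}\lambda$, $j\ge0$, taking $y_0=\pi w$ and $y_{j+1}=-2\pi e_j$. The points obtained converge to $x+\lambda(w+2v+u)$, where $u\in V^\perp$ and $|u|\le2$, and $f_t$ increases by at most $2L\lambda$. So $2v+\{u\in V^\perp\mid|u|\le2\}$ is a correcting set. It has $\mathcal H^p$-measure zero, and Theorem 3.1 applies. Q.E.D.

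**Example.** The restriction $p>1$ is necessary. Extend the Cantor function $\kappa$ by $\kappa(x+1)=\kappa(x)+1$. Let $T$ be the complement of the Cantor set in $[0,1]$, with Lebesgue measure, and put $f_t(x)=\kappa(x+t)$. Then $F(x)=x+1/2$, and monotonicity gives (1.3) with $p=1$. Each $f_t$ is constant near $0$, so $\{0\}$ is a correcting set there. The two sides of (1.1) at $z=0$ are $\{1\}$ and $\{0\}$.

## 4. Integral Functionals at the Critical Dimension

**Theorem 4.1.** *Let $1<p<\infty$ and $p+1<\dim X\le\infty$. There are a compact subset $T$ of a Euclidean space with normalized Lebesgue measure $\mu$, a jointly continuous function $f:T\times X\to\mathbb R$, a compact set $C\subseteq X$ and a vector $v\in X$ such that:*

(a) *$\|f_\cdot(x)-f_\cdot(y)\|_p\le3\|x-y\|$ for all $x,y\in X$;*

(b) *$C$ has Hausdorff dimension $p$, and every $f_t$ satisfies (2.2) with $L=15$ for all $x\in X$ and $\lambda>0$;*

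(c) *$0\in\partial^\uparrow f_t(0)$ and $f_t^\uparrow(0;v)=f_t^\uparrow(0;-v)=0$ for every $t$;*

(d) *$F$ is continuously differentiable and $\langle F'(0),v\rangle=1$.*

*Consequently $\partial^\uparrow F(0)$ is disjoint from the weak\* closure of $\int_T\partial^\uparrow f_t(0)\,d\mu(t)$, although both sets are nonempty.*

**Remark 4.1.** Adding the normal cone at $0$ to the domain of $\int f_t^\uparrow(0;\cdot)\,d\mu$, which appears in [3, Assumption 3.2], does not repair the inclusion. By (c), that cone also annihilates $v$.

The integrand will consist of translates of one function. We obtain this function by cutting thin level channels into a linear slope, each draining into a deeper one. The cross sections of the channels are Cantor sets of codimension $p$.

Put $d=\lfloor p\rfloor+1$ and $n=d+1$, and define $\gamma\in(0,1/2)$ by

$$(2\gamma)^d=\gamma^p.$$

Let $E_0\subseteq[0,1]$ be the Cantor set with $E_0=\gamma E_0\cup(1-\gamma+\gamma E_0)$, and let $E=E_0^d$. Then $0\in E$ and $\gamma E\subseteq E$. Since $E$ is covered by $2^{dm}$ cubes of side $\gamma^m$,

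$$|\{y\in\mathbb R^d\mid\operatorname{dist}(y,E)\le r\}|\le cr^p\qquad(0<r\le1).\tag{4.1}$$

The correcting set comes from the following lemma, whose first step is the classical random covering argument.

**Lemma 4.1.** *There is a compact set $C_0\subseteq\mathbb R$ such that $\dim_HC_0^d\le p$ and*

$$\big(y+\lambda(w+C_0)\big)\cap E_0\ne\emptyset\qquad(y\in E_0,\ 0<\lambda\le1,\ |w|\le4).$$

**Proof.** For $m\ge1$, let $E_0^{(m)}$ be the union of the $2^m$ intervals of length $\gamma^m$ in the construction of $E_0$. Take a $\gamma^m$-net of $[-5,4]\times[\gamma,1]$ with at most $c\gamma^{-2m}$ points. For each point $(\beta,\kappa)$ of the net, $\beta+\kappa E_0^{(m)}$ lies in $[-5,5]$ and has measure at least $\gamma(2\gamma)^m$. The probability that $N$ independent uniform points of $[-5,5]$ all miss it is at most $\exp(-N\gamma(2\gamma)^m/10)$.

Hence some $A_m\subseteq[-5,5]$ with $\#A_m\le cm(2\gamma)^{-m}$ meets all these sets. It follows that

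$$\operatorname{dist}(A_m,\beta+\kappa E_0)\le3\gamma^m\qquad(-5\le\beta\le4,\ \gamma\le\kappa\le1).\tag{4.2}$$

Given $y,\lambda,w$, let $j\ge0$ be least with $\gamma^j\le\lambda$. The point $y$ lies in a piece $b+\gamma^jE_0\subseteq E_0$. Apply (4.2) with $\kappa=\gamma^j/\lambda$ and $\beta=(b-y)/\lambda-w$. We obtain $a_m\in A_m$, $\tilde y\in E_0$ and $|\tilde w|\le3$ with

$$y+\lambda(w+a_m)=\tilde y+\gamma^m\lambda\tilde w.$$

Do this for $m=1,2,\dots$, each time replacing $(y,\lambda,w)$ by $(\tilde y,\gamma^m\lambda,\tilde w)$. In the limit, the original data satisfy $y+\lambda(w+e)\in E_0$ for some $e$ in the compact set

$$C_0=\Big\{\sum_{m\ge1}\gamma^{m(m-1)/2}a_m\ \Big|\ a_m\in A_m\Big\}.$$

With $s_m=m(m+1)/2$, the set $C_0^d$ is covered by at most $(c^mm!)^d\gamma^{-ps_m}$ cubes of side $c\gamma^{s_m}$. Since $\log(c^mm!)=o(s_m)$, its Hausdorff dimension is at most $p$. Q.E.D.

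***Proof of Theorem 4.1.*** We first take $X=\mathbb R^n=\mathbb R\times\mathbb R^d$. Let $\ell$ be the first coordinate and $v=(1,0)$.

*Step 1: The channels.* Put $\theta_k=\gamma^{3k}$ for $k\ge0$, so that $\theta_{k+1}\le\theta_k/8$ and $\theta_{k+1}E\subseteq\theta_kE$. For a positive integer $J$, put

$$\psi_J(r)=\frac1J\sum_{j=J+1}^{2J}\min\{1,2^jr\}.$$

This is the usual logarithmic cutoff. It is nondecreasing, vanishes at $0$, and equals $1$ for $r\ge2^{-J-1}$.

At stage $k$ we shall choose a lattice $P_k=N_k^{-1}\mathbb Z^n$ with $N_k\in\mathbb N$, slopes $\sigma_{k,q}\in\mathbb R^d$ of norm at most $1$ that are $\mathbb Z^n$-periodic in $q\in P_k$, and a width $\rho_k=2^{-J_k}\le\theta_k$. These determine

$$S_{k,q}=\{q+\tau(1,\sigma_{k,q})+(0,y)\mid|\tau|\le2\theta_k,\ y\in\theta_kE\},$$

$$O_{k,q}=\{x\mid\operatorname{dist}(x,S_{k,q})<\rho_k\},$$

$$\phi_{k,q}(x)=\ell(q)-\theta_k+5\theta_k\,\psi_{J_k}(\operatorname{dist}(x,S_{k,q})).$$

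The parts of $S_{k,q}$ with $\tau=2\theta_k$ and $\tau=-2\theta_k$ are its front and rear *faces*. Put $g_{k,q}=(\ell-\phi_{k,q})^+$ on $O_{k,q}$, and $g_{k,q}=0$ elsewhere. Since $\ell\le\ell(q)+3\theta_k$ on $O_{k,q}$,

$$0\le g_{k,q}\le4\theta_k,\qquad g_{k,q}(q)=\theta_k,\qquad g_{k,q}=0\ \text{ where }\operatorname{dist}(\cdot,S_{k,q})\ge\rho_k/2.\tag{4.3}$$

In particular $g_{k,q}$ is Lipschitz.

By (4.1) and a shear, the $r$-neighborhood of $S_{k,q}$ has measure at most $cr^p$ for $r\le1$. A sum of distinct powers of $2$ is at most twice its largest term. Therefore

$$\int|\nabla\psi_J(\operatorname{dist}(\cdot,S_{k,q}))|^p\le(2/J)^p\sum_{j=J+1}^{2J}2^{jp}\,c\,2^{-jp}\le cJ^{1-p}.\tag{4.4}$$

*Step 2: The inductive choices.* Choose $N_k$ so large that $r_k=\sqrt n/N_k$ satisfies

$$r_k\le\theta_{k+1}/(k+1),\qquad r_k<\rho_j/2\quad(j<k).\tag{4.5}$$

Put $\sigma_{0,q}=0$. For $k\ge1$ and $q\in P_k$, choose $b\in P_{k-1}$ within $r_{k-1}$ of $q+2\theta_kv$, compatibly with integer translations. With $\tau=\ell(q)+2\theta_k-\ell(b)$, define the slope by

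$$q+2\theta_k(1,\sigma_{k,q})=b+\tau(1,\sigma_{k-1,b}).$$

Since $|\tau|\le r_{k-1}$, we have

$$|\sigma_{k,q}|\le r_{k-1}/\theta_k\le1/k.\tag{4.6}$$

The front face of $S_{k,q}$ lies in $S_{k-1,b}$, because $\theta_kE\subseteq\theta_{k-1}E$. On that face,

$$\ell-g_{k-1,b}\le\ell(b)-\theta_{k-1}\le\ell(q)-5\theta_k.$$

On the rear face, $\ell=\ell(q)-2\theta_k$. Thus on both faces

$$\ell-g_{k-1,b}<\ell(q)-\theta_k.\tag{4.7}$$

Now choose $J_k$ so large that $\rho_k\le\theta_k$ and:

(i) if $k\ge1$, then (4.7) holds within distance $\rho_k$ of both faces;

(ii) $O_{k,q}\cap P_k\subseteq S_{k,q}$ for every $q$;

(iii) $\sum_{q\in P_k\cap[0,1)^n}\big(|O_{k,q}|+\int|\nabla g_{k,q}|^p\big)\le2^{-k-2}$.

There are only finitely many $q$ modulo $\mathbb Z^n$. So (i) and (ii) can be achieved by compactness, and (iii) by (4.4), since $p>1$.

*Step 3: The integrand.* Define

$$h=\sup_{k,q}g_{k,q},\qquad u=\ell-h,\qquad T=[0,1]^n\setminus\bigcup_{k,q}O_{k,q},\qquad f_t(x)=u(t+x).$$

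The set $T$ is compact, and $|T|\ge1/2$ by (iii). By (4.3), $h$ is the uniform limit of the periodic Lipschitz functions $h_m=\max_{k\le m,\,q}g_{k,q}$. Almost everywhere $|\nabla h_m|^p\le\sum_{k,q}|\nabla g_{k,q}|^p$. Hence $h$ is continuous and periodic, belongs to $W^{1,p}_{\rm loc}$, and satisfies $\int_{[0,1]^n}|\nabla h|^p\le1$. Consequently

$$\int_{[0,1]^n}|h(t+x)-h(t+y)|^p\,dt\le|x-y|^p,$$

which gives (a).

The function $F$ is a convolution of $u\in W^{1,p}_{\rm loc}$ with a bounded function of compact support, so it is $C^1$. Since $h\ge0$ and $h=0$ on $T$, the function $F-\ell$ has a maximum at $0$. Thus $F'(0)=\ell$, proving (d).

We record one observation for the next two steps. If $h(x)>0$, the supremum defining $h(x)$ is attained, so $u(x)=\phi_{k,q}(x)$ for some $k,q$ with $g_{k,q}(x)=h(x)$. Let $\bar x$ be a point of $S_{k,q}$ nearest to $x$. Then

$$\bar x+y\in S_{k,q}\quad\Longrightarrow\quad u(x+y)\le u(x).\tag{4.8}$$

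Indeed, the distance to $S_{k,q}$ does not increase from $x$ to $x+y$, and $u\le\phi_{k,q}$ on $O_{k,q}$.

*Step 4: The generalized gradients.* Suppose that $h(x)=0$. Since $u\le\ell$ with equality at $x$, the only possible Fréchet subgradient of $u$ at $x$ is $\ell$. This would force $h(y)=o(|y-x|)$. But a nearest point $q\in P_k$ satisfies $|q-x|\le r_k\le\theta_k\le h(q)$. So $u$ has no Fréchet subgradient at $x$.

Suppose that $h(x)>0$, and take $k,q,\bar x$ as in (4.8). For $t\in T$, (4.3) gives $|x-t|>\rho_k/2$. Hence $k\to\infty$ as $x\to t$. If $k\ge1$, the point $\bar x$ is not on a face, since otherwise (i) would give

$$u(x)\le\ell(x)-g_{k-1,b}(x)<\ell(q)-\theta_k\le\phi_{k,q}(x).$$

Thus (4.8) applies to small multiples of $(1,\sigma_{k,q})$ of either sign. Every Fréchet subgradient $a$ at $x$ annihilates this vector, and (4.6) gives $|\langle a,v\rangle|\le|a|/k$. It follows from (2.1) that every element of $\partial^\uparrow u(t)$ annihilates $v$.

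Next fix $t\in T$, and let $q\in P_k$ be nearest to $t$. By (4.3) and (4.5), the functions $g_{j,\cdot}$ with $j<k$ vanish near $q$. Those with $j>k$ do not affect $h$ near $q$, because $4\theta_{k+1}<\theta_k\le h(q)$. By (ii), $g_{k,q'}$ vanishes near $q$ unless $q\in S_{k,q'}$. Therefore, near $q$,

$$u=\min\{\phi_{k,q'}\mid q\in S_{k,q'}\}.$$

Each of these functions has a minimum at $q$. So local minimum points of $u$ converge to $t$, and (2.1) gives $0\in\partial^\uparrow u(t)$. As $u^\uparrow(t;\cdot)$ is the support function of this set, (c) follows.

*Step 5: The correcting set.* Let $C=\{-2,2\}\times C_0^d$. Fix $x$, $\lambda>0$, and $w=(w_1,w')$ with $|w|\le1$. If $h(x)\le12\lambda$, every $e\in C$ satisfies

$$u(x+\lambda(w+e))\le\ell(x)+3\lambda\le u(x)+15\lambda.$$

Otherwise take $k,q,\bar x$ as in (4.8). By (4.3), $3\lambda<\theta_k$. Write $\bar x=q+\tau(1,\sigma_{k,q})+(0,y)$ with $y\in\theta_kE$. Choose $e_1=\pm2$ so that $\alpha=w_1+e_1$ satisfies $\alpha\tau\le0$. Then

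$$|\tau+\lambda\alpha|\le2\theta_k,\qquad|w'-\alpha\sigma_{k,q}|\le4.$$

Apply Lemma 4.1 in each coordinate, after dividing by $\theta_k$. It gives $e'\in C_0^d$ with

$$y+\lambda(w'-\alpha\sigma_{k,q}+e')\in\theta_kE.$$

For $e=(e_1,e')$, these relations say that $\bar x+\lambda(w+e)\in S_{k,q}$. By (4.8), $\Delta_\lambda u(x;w+e)\le0$. This proves (2.2) with $L=15$.

Lemma 4.1 gives $\dim_HC\le p$. If $\mathcal H^p(C)$ were zero, then (a), (c) and (d) would contradict Theorem 3.1. Hence $\dim_HC=p$, proving (b).

*Step 6: General $X$.* Since $\dim X\ge n$, there is a linear surjection $\pi:X\to\mathbb R^n$ of norm at most $1$, with a linear right inverse $\iota$. Take $f_t\circ\pi$, $\iota C$ and $\iota v$. Properties (a), (b) and (d) carry over directly. Since $\pi$ is continuous and open, $(f_t\circ\pi)^\uparrow(0;w)=f_t^\uparrow(0;\pi w)$, so (c) carries over as well. Q.E.D.

## 5. Integral Functionals without Correcting Sets

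By Corollary 3.2, condition (1.3) alone implies (1.1) on $\mathbb R^n$ when $p$ is large enough. In infinite dimensions no moment condition has this effect.

**Theorem 5.1.** *Let $X$ be separable and infinite-dimensional. Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\Phi(0)=0$. There are a probability space $(T,\Sigma,\mu)$ and an integrand on $X$ such that:*

(a) *for each $\|w\|\le1$ there is a measurable $K_w:T\to[0,\infty]$ with $\int\Phi(K_w)\,d\mu\le1$ and $|\Delta_\lambda f_t(x;w)|\le1+K_w(t)$ for all $t,x$ and $\lambda>0$;*

(b) *every $f_t$ is nonnegative, vanishes at $0$, is regular at $0$, and has $f_t^\uparrow(0;\cdot)\equiv0$;*

(c) *$\partial^\uparrow F(0)$ contains the dual ball of radius $1/2$, whereas $\int_T\partial^\uparrow f_t(0)\,d\mu(t)=\{0\}$.*

**Remark 5.1.** With $\Phi(s)=e^s-1$, the integrand satisfies (1.3) for every finite $p$. It also satisfies Assumptions 3.1 and 3.2 of [3], together with the regularity hypothesis and the lower bound (3.4) of that paper. For each fixed $w$, it even satisfies (1.2) outside a null set of $t$. Thus the neighborhood of directions in [3, Definition 3.1] cannot be replaced by almost everywhere bounds in each direction separately.

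***Proof of Theorem 5.1.*** Define $A_m=m(1+\sum_{j<m}A_j)$ for $m\ge1$. We construct finite-dimensional spaces $Z_m\supseteq Y_m$, starting with $Z_1=Y_1$.

The annihilator $Z_m^\perp\subseteq X^*$ is infinite-dimensional. By Dvoretzky's theorem [6], for every $N$ it contains unit vectors $\eta_1,\dots,\eta_N$ with $\|\sum\alpha_i\eta_i\|\le2(\sum\alpha_i^2)^{1/2}$ for all real $\alpha_i$. Hence $\sum\langle\eta_i,w\rangle^2\le4$ for $\|w\|\le1$.

Put $\xi_{m,i}=A_m\eta_i$. The numbers $|\langle\xi_{m,i},w\rangle|$ are at most $A_m$, and their mean is at most $2A_m/\sqrt N$. By convexity, $\Phi(2^ms)\le s\Phi(2^mA_m)/A_m$ on $[0,A_m]$. So we may fix $N=N_m$ such that, for all $\|w\|\le1$,

$$\frac1{N_m}\sum_i|\langle\xi_{m,i},w\rangle|\le2^{-m-1},\qquad\frac1{N_m}\sum_i\Phi\big(2^m|\langle\xi_{m,i},w\rangle|\big)\le1.\tag{5.1}$$

Choose unit vectors $u_{m,i}$ with $\langle\xi_{m,i},u_{m,i}\rangle\ge A_m/2$. Let $Z_{m+1}$ be the span of these vectors, $Z_m$ and $Y_{m+1}$.

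Give $T=\prod_m\{1,\dots,N_m\}$ the product of the uniform measures, and define the continuous functions

$$q_t(x)=\sum_m\min\{|\langle\xi_{m,t_m},x\rangle|,2^{-m}\},\qquad f_t(x)=(\|x\|-q_t(x))^+.$$

Take $K_w(t)=\sum_m|\langle\xi_{m,t_m},w\rangle|$. Jensen's inequality with weights $2^{-m}$, together with (5.1), gives (a).

To prove (b), fix $t$, $v\in X$ and $\varepsilon>0$. Choose $m$ so large that $\|v\|+2\varepsilon\le m\varepsilon/2$ and there is $y\in Y_m\cap B(v,\varepsilon)$. Given $x$, put $w=y\pm\varepsilon u_{m,t_m}$, with the sign of $\langle\xi_{m,t_m},x\rangle$ (either sign if this is zero). Then $\|w-v\|<2\varepsilon$.

For $\|x\|$ and $\lambda$ small, the $m$-th term of $q_t$ is not truncated, and it increases by at least $\lambda\varepsilon A_m/2$ from $x$ to $x+\lambda w$. The later terms are unchanged, because $w\in Z_{m+1}$. The norm and the earlier terms have total Lipschitz constant at most $A_m/m$. Therefore

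$$\Delta_\lambda(\|\cdot\|-q_t)(x;w)\le A_m\Big(\frac{\|v\|+2\varepsilon}m-\frac\varepsilon2\Big)\le0.$$

Taking positive parts preserves this monotonicity, so $f_t^\uparrow(0;v)\le0$. Since $f_t\ge0=f_t(0)$,

$$0\le\liminf_{w\to v,\ \lambda\downarrow0}\Delta_\lambda f_t(0;w)\le f_t^\uparrow(0;v)\le0.$$

This proves (b) and shows that $\partial^\uparrow f_t(0)=\{0\}$.

Finally, (5.1) gives $\int q_t(x)\,d\mu\le\|x\|/2$. Hence $F(x)\ge\|x\|/2$ and $F(0)=0$, and $F$ is Lipschitz by (a). It follows that $F^\uparrow(0;v)\ge\|v\|/2$ for every $v$, which proves (c). Q.E.D.
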